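\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|_\infty}

\title{Tight Convergence Rates For Q-Learning With Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experience replay lets Q-learning trade samples from the environment for updates on stored samples. We determine the terms of this trade in the tabular setting. Let $H$ be the effective horizon, and suppose that synchronous Q-learning performs $T$ iterations, of which $n$ use fresh samples and the rest replay uniformly from a buffer of capacity $B$. We prove that its error is $O(\sqrt{H^3\log(|S||A|)/N})$, where $N$ is the median of $n/H$, $\min(B,n)$ and $T/H$. A three-state MDP shows that no deterministic learning rate schedule improves this by more than a constant factor, for any replay ratio and buffer size. In particular, uniform replay alone makes Q-learning minimax optimal, and a replay ratio of order $H$ is necessary and sufficient for this. Up to logarithmic factors, the cubic dependence on $H$ extends to a single trajectory with history-dependent exploration.
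\end{abstract}

\section{Introduction}
Q-learning is usually run together with experience replay \citep{lin,mnih}: the learner stores the transitions it observes, and interleaves its ordinary updates with updates on transitions drawn from this memory. Two parameters govern the method, the number of replay updates per environment step (the replay ratio) and the capacity of the memory buffer. Experiments show that performance is sensitive to both \citep{zhang,fedus}. In this paper we ask how many samples replay saves, as a function of these two parameters.

Write $H=1/(1-\gamma)$ for the effective horizon and $\epsilon$ for the desired accuracy. Szlak and Shamir \citep{szlak} gave the first convergence rate for tabular Q-learning with uniform replay. Their bound, like that of Even-Dar and Mansour \citep{evendar} for the learning rate $1/t$, is exponential in $H$. It assumes an unbounded buffer and shows no saving in samples. They leave other learning rates and the role of the buffer size open.

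Much more is known without replay. Li et al.\ \citep{li24} proved that Q-learning with constant or rescaled linear learning rates needs $\tilde\Theta(H^4/\epsilon^2)$ samples per state-action pair, and Peng \citep{peng} recently sharpened their bound for a single trajectory. The minimax sample size is smaller by a factor of $H$ \citep{azar}. It is attained by planning in an estimated model \citep{azar}, and by adding variance reduction to the update \citep{wainwrightvr,li22}. The closest result on data reuse is due to Agarwal et al.\ \citep{agarwal}. They obtain cubic dependence on $H$ for a different algorithm, which makes $\tilde O(H)$ passes over a fixed data set using frozen targets and reverse replay, and their bound has an extra term that grows with the support size of the transitions. Lim and Lee \citep{lim} analyze uniform replay for policy evaluation. As far as we know, it has remained open whether ordinary Q-learning with uniform replay can get below the quartic rate.

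We show that it can, and we find its convergence rate for every replay ratio $\rho$ and every buffer size. Ignoring logarithms for the moment, the number of samples needed per state-action pair is of order
\[
\frac{H^3}{\epsilon^2}\Big(1+\frac{H}{1+\rho}\Big)
\]
if the buffer holds about $H^3/\epsilon^2$ samples of each pair. With a substantially smaller buffer it is $H^4/\epsilon^2$, whatever the replay ratio. A single learning rate schedule, which depends only on $\gamma$, attains all of these rates.

We then prove a matching lower bound on an MDP with tied actions. It holds for every deterministic sequence of learning rates. Both bounds improve on those of \citep{li24} even when there is no replay.

\section{Algorithm and setting}
\label{sec:setting}
\paragraph{Setting and notations}
We consider an MDP with finite state and action sets $S$ and $A$, and a discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for a state-action pair, and $d=|S||A|$. A \emph{sample} of $x$ is a reward and a next state, $(r,s')$, drawn from an unknown distribution $P_x$. We assume $|r|\le1$; for a general bound $R_{max}$, all errors are multiplied by $R_{max}$. The optimal Q-values satisfy
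\[
Q^*(x)=\E_{P_x}[r+\gamma V^*(s')],\qquad V^*(s)=\max_aQ^*(s,a),\qquad \norm{Q^*}\le H .
\]
Unless stated otherwise, the initial values satisfy $\norm{Q_0}\le H$. Logarithms are natural.

\paragraph{Algorithm}
We study the algorithm of \citep{szlak}, and also allow its buffer to be finite. It runs in cycles of $K\ge1$ \emph{online} iterations followed by $M\ge0$ \emph{replay} iterations, so the replay ratio is $\rho=M/K$. The index $t$ counts iterations of both kinds. Updating $x$ with a sample $(r,s')$ at iteration $t$ means setting
\[
Q_t(x)=(1-\alpha_t)Q_{t-1}(x)+\alpha_t\Big(r+\gamma\max_{a'}Q_{t-1}(s',a')\Big),\qquad \alpha_t\in[0,1].
\]
The buffer holds the samples of the last $B$ online iterations, where $K\le B\le\infty$.
\begin{itemize}[leftmargin=*]
\item In the \emph{synchronous} setting every pair is updated at every iteration. An online iteration draws a fresh independent sample for each pair. A replay iteration draws, for each pair, one of its stored samples uniformly at random.
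\item In the \emph{asynchronous} setting the learner follows one trajectory. At an online iteration it chooses an action, by any rule that depends on the past, and updates the current pair with the observed transition. At a replay iteration it draws one transition uniformly from the whole buffer and updates the corresponding pair.
\end{itemize}
We denote by $n_t$ the number of online iterations among the first $t$, and set $b_t=\min(B,n_t)$. At the end of a cycle, $t=(1+\rho)n_t$.

\section{Convergence rate of Q-learning with experience replay}
\label{sec:rate}
\paragraph{Convergence rate results}
We begin with the synchronous setting. The rate depends on $K$, $M$ and $B$ only through the \emph{effective sample size}
\begin{equation}
\label{eq:N}
N_t=\min\Big\{\frac tH,\ \max\Big\{b_t,\frac{n_t}H\Big\}\Big\}=\operatorname{median}\Big\{\frac{n_t}H,\ b_t,\ \frac tH\Big\}.
\end{equation}

\begin{theorem}
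\label{thm:sync}
Run synchronous Q-learning with experience replay using $\alpha_t=\frac{2H}{2H+t-1}$. For all $K,M,B$, every $T\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{Q_T-Q^*}\le200\sqrt{\frac{H^3\log(2d/\delta)}{N_T}} .
\]
\end{theorem}

Replacing $\delta$ by $\delta/(T(T+1))$ gives a bound that holds for all $T$ at once. Solving the inequality $N_T\ge N^*$ for the number of samples gives the following.

\begin{corollary}
\label{cor:samples}
Let $\epsilon>0$ and $N^*=200^2H^3\log(2d/\delta)/\epsilon^2$. Stop the algorithm of Theorem~\ref{thm:sync} at the end of a cycle, after $n$ online iterations. Its error is at most $\epsilon$ with probability at least $1-\delta$ if either
\[
\text{(i) }\ B\ge N^*\ \text{ and }\ n\ge N^*\max\Big\{1,\frac H{1+\rho}\Big\},\qquad\text{or}\qquad\text{(ii) }\ n\ge HN^* .
\]
\end{corollary}

With $K=1$, $M\ge H$ and $B\ge N^*$, the algorithm thus uses $O(dH^3\log(2d/\delta)/\epsilon^2)$ samples in total, for every $\epsilon\in(0,H]$. This matches, including the logarithm, the lower bound $\Omega(dH^3\log(d/\delta)/\epsilon^2)$ that Azar et al.\ \citep{azar} proved for all algorithms when $\epsilon$ and $\delta$ are small. At the other end, for $M=0$, the bound of \citep[Theorem 2]{li24} asks for order $H^4\log^4(T)\log(dT/\delta)/\epsilon^2$ iterations and for $\epsilon\le1$. Theorem~\ref{thm:sync} removes the logarithms of $T$ and the restriction on $\epsilon$.

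The main theorem of \citep{szlak} uses $\alpha_t=1/t$ and $B=\infty$. Up to logarithms, it requires
\begin{equation}
\label{eq:old}
\Big(\frac{D_0}{\epsilon}\Big)^{2H\log3}\cdot\frac{dH^4}{c\,\epsilon^2}
\end{equation}
iterations, where $D_0=H+\max(\norm{Q_0},H)$ and $c\le1/(1+\rho)$ is a coverage constant. It is well known that this learning rate cannot give a bound polynomial in $H$ \citep{szepesvari,evendar}. Indeed, with one state, one action, reward $1$ and $Q_0=0$, the error is $H\prod_{i\le t}(1-\frac1{Hi})\ge\gamma Ht^{-1/H}$, so $(\gamma H/\epsilon)^H$ iterations are needed. Our analysis improves \eqref{eq:old} for this learning rate too. It gives the correct exponent $H$ and removes the factor $d$.

\begin{proposition}
\label{prop:linear}
In the synchronous setting let $\alpha_t=1/t$, $B=\infty$ and $\epsilon\in(0,H]$, and let $Q_0$ be arbitrary. With probability at least $1-\delta$, $\norm{Q_t-Q^*}\le\epsilon$ for all $t\ge T$, where
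\[
T=O\Big(\Big(\frac{2D_0}\epsilon\Big)^{H}\cdot\frac{(1+\rho)H^3}{\epsilon^2}\log\frac{2d(1+\rho)H^3}{\delta\epsilon^2}\Big).
\]
\end{proposition}

In the asynchronous setting some condition on exploration is needed.

\begin{assumption}
\label{ass:cover}
There are $\mu\in(0,1]$ and an integer $\tau\ge1$ with the following property. For every pair $x$ and every $n\ge0$, conditionally on the history through the $n$-th online iteration, with probability at least $\frac12$ the next $\tau$ online iterations visit $x$ at least $\mu\tau$ times.
\end{assumption}

\begin{remark}
\label{rem:cover}
The behavior policy may depend on the current Q-values, and so on past replay iterations. A covering time of $L$ online iterations, holding either surely or with probability $\frac12$, gives $\tau=L$ and $\mu=1/L$. Both versions appear in \citep{szlak}, whose asynchronous result needs the first. For a fixed behavior policy with minimal stationary probability $\mu_{\min}$ and mixing time $t_{\rm mix}$, the occupancy bound of \citep{li22} states that the assumption holds with $\mu=\mu_{\min}/2$ and $\tau=O(t_{\rm mix}\log(2d)/\mu_{\min})$.
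\end{remark}

\begin{theorem}
\label{thm:async}
Under Assumption~\ref{ass:cover}, run asynchronous Q-learning with experience replay using $\alpha_t=\min\{1,\frac{2400H\log(t+1)}{\mu t}\}$. Let $T\ge2K$, $\delta\in(0,1)$ and $\ell=\log(8dT^2/\delta)$. Suppose that $b_T\ge128\tau\ell$, and if $M<K$ suppose also that $T\ge1200H\tau\ell^2$. Then with probability at least $1-\delta$,
\[
\norm{Q_T-Q^*}\le2000\sqrt{\frac{H^3\ell}{\mu}\Big(\frac1{b_T}+\frac{H\ell}T\Big)} .
\]
\end{theorem}

To compare with earlier bounds, take $K=1$, $B=\infty$ and $\epsilon\le H$. With covering time $L$, Theorem~\ref{thm:async} needs $\tilde O\big(LH^3(1+\frac H{1+\rho})/\epsilon^2\big)$ environment steps, whereas the corresponding bound of \citep{szlak} contains the factor $(3d/c)^{2H\log(D_0/\epsilon)}$. With a fixed behavior policy and $\rho\ge H$, it needs
\[
\tilde O\Big(\frac{H^3}{\mu_{\min}\epsilon^2}+\frac{t_{\rm mix}}{\mu_{\min}}\Big)
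\]
steps. Without replay the leading term is $H^4/(\mu_{\min}\epsilon^2)$ \citep{li24,peng}. For the algorithm of \citep{agarwal} it is $H^3\max\{\bar d,\epsilon^{-2}\}/\mu_{\min}$, where $\bar d\le|S|$ is the largest support size of a transition.

\subsection{Proof sketches}
Full proofs are in appendices~\ref{app:prelim}--\ref{app:async}.

\paragraph{Synchronous setting}
The difficulty with replay is that $Q_{t-1}$ depends on the samples in the buffer. Concentration of the buffer for a fixed function therefore says nothing about the replay target, and concentration for all functions at once costs a factor $|S|$. We avoid this by comparing the iterates with two deterministic envelopes of $Q^*$, so that samples are only ever tested against fixed functions. For $\theta\in(0,\frac1{2H}]$ and $\sigma\in\{-1,1\}$, let
\[
U=Q^*+\sigma\theta\big(H^2-(Q^*)^2\big),\qquad\lambda=\theta/18 .
\]
To a sample $(r,s')$ of $x$ we attach the numbers
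\[
\eta=r+\gamma V^*(s')-Q^*(x),\qquad\xi=\big(\sigma-2\theta Q^*(x)\big)\eta-\theta\eta^2,\qquad\zeta=\frac{e^{\lambda\xi}-1}\lambda\ \ge\ \xi .
\]

\begin{lemma}
\label{lem:envelope}
Every sample of $x$ satisfies $\sigma\big(r+\gamma\max_{a'}U(s',a')-U(x)\big)\le\xi$. Moreover, $\E_{P_x}e^{\lambda\zeta}\le1$.
\end{lemma}

Thus the envelopes lie within $\theta H^2$ of $Q^*$, and their noise has a negative drift that dominates its variance. The bound is stated for $\zeta$ so that it survives two stages of sampling, first into the buffer and then out of it. The accumulated noise is then at most of order $H\log(2d/\delta)/(\theta N_T)$. Balancing this against $\theta H^2$ gives Theorem~\ref{thm:sync}.

Several ingredients have antecedents. Separating a contracting term from averaged noise is classical \citep{evendar,szlak}, and comparison with noise evaluated at a fixed function is due to Wainwright \citep{wainwrightcone}. The gain from summing variances along a trajectory is that of \citep{azar}. Closest is Peng \citep{peng}, who analyzes Q-learning without replay, for $\epsilon\le1$, using two deterministic envelopes. These are perturbed Bellman fixed points, whose distance from $Q^*$ is bounded by means of a quadratic function of $Q^*$. Here the quadratic is itself the envelope. This yields the sample-by-sample inequality of Lemma~\ref{lem:envelope} and covers the full range of $\epsilon$.

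\paragraph{Asynchronous setting}
The comparison with $U$ holds on every sample path, so it is unaffected by the choice of actions. The weight of each noise term now depends on later visits, and we remove this dependence by summation by parts. When $M\ge K$, the replay iterations alone erase the initial error as soon as the buffer represents every pair. This is why $\tau$ is not multiplied by $H$ in that case.

\section{Experience replay in environments with tied actions}
\label{sec:lower}
We now show that each of the three terms in \eqref{eq:N} is needed.

\paragraph{Class of MDPs}
Let $\gamma\in[\frac34,1)$ and $q=(1-\gamma)/\gamma$. The states are $0,1,2$, and the actions are $0,1,\dots,k$ with $k\ge1$.
\begin{itemize}[leftmargin=*]
\item States $0$ and $2$ are absorbing, with rewards $0$ and $\frac12$ respectively.
\item In state $1$, action $0$ gives reward $\frac12$ and stays in state $1$.
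\item In state $1$, each action $a\ge1$ gives reward $1$, moves to state $0$ with probability $q$, and otherwise stays in state $1$.
\end{itemize}
The Bellman equation gives $Q^*(1,a)=Q^*(2,a)=H/2$ for all $a$. Copies of state $0$ can be added to reach any $|S|\ge3$.

Rare exits to a worthless state are the hard case of \citep{azar}. The use of tied actions to force overestimation comes from Li et al.\ \citep{li24}, whose lower bound concerns constant and rescaled linear learning rates without replay, and loses a logarithmic factor. The feature that we exploit is that one of the tied actions is noiseless.

\begin{theorem}
\label{thm:lower}
There is a universal constant $c_0>0$ such that the following holds. Run synchronous Q-learning with experience replay on an MDP of this class, from $Q_0=0$. For all $K,M,B,T$ and all deterministic $\alpha_1,\dots,\alpha_T\in[0,1]$,
\[
\E\norm{Q_T-Q^*}\ge c_0\min\bigg\{H,\ \sqrt{\frac{H^3\log|A|}{N_T}}\bigg\}.
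\]
\end{theorem}

Integrating the tail bound of Theorem~\ref{thm:sync} gives $\E\norm{Q_T-Q^*}\le\min\{2H,200\sqrt{H^3\log(2ed)/N_T}\}$. The two bounds differ by a factor $O(\sqrt{\log d/\log|A|})$, which is a constant whenever $|S|$ is at most polynomial in $|A|$. In that case, for $\epsilon<c_0H$, one of the two conditions of Corollary~\ref{cor:samples} (with $\delta=\frac12$ and a smaller constant in $N^*$) is necessary for an expected error of $\epsilon$.

The idea of the proof is as follows. Whenever a noisy action has recently seen fewer exits than expected, it overtakes action $0$ and pulls $Q_t(1,0)$ upward. This excess decays no faster than the initial error does. The learning rates must sum to about $H$ to erase the initial error, so the end of the run splits into about $H$ blocks, in each of which they sum to a constant. A typical block uses only $O(N_T)$ distinct samples of each pair. It therefore contributes an excess of order $\min\{1,\sqrt{H\log|A|/N_T}\}$, and these contributions add up. The full proof is in appendix~\ref{app:lower}.

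\section{Discussion}
In the worst case, and with a large enough buffer, a replay iteration is as good as an online one until the replay ratio reaches the order of $H$. Up to that point replay divides the number of samples by $1+\rho$ without increasing the order of the number of iterations. Beyond it the statistical limit has been reached, and further replay only costs computation. This locates the point at which the cost of extensive replay, discussed in \citep{szlak}, sets in. The buffer size has a threshold too: a buffer that keeps less than a $1/H$ fraction of the data improves the worst-case error by at most a constant factor.

Our lower bound concerns the last iterate in the synchronous setting. Its proof uses only that the replay choices are independent of the sample values, so it also covers reverse and recency-weighted replay. It does not cover prioritized replay or data-dependent learning rates. The asynchronous bound has extra logarithmic factors, and its learning rate requires a valid value of $\mu$. Whether prioritization can reach the minimax rate with a replay ratio much smaller than $H$ is a natural next question.

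\section{Appendix}

\subsection{Notation and elementary facts}
\label{app:prelim}
We generate in advance an infinite i.i.d.\ sequence of samples of each pair $x$, independently across pairs. The $j$-th online update of $x$ reveals the $j$-th of them, and $\zeta^{(j)}(x)$ denotes its value of $\zeta$. At any time, the samples of $x$ in the buffer have consecutive indices.

By induction, $\norm{Q_t}\le\max(\norm{Q_0},H)$. Hence $\norm{Q_t-Q^*}\le D_0$ always, and $D_0=2H$ when $\norm{Q_0}\le H$. We use the weights
\[
w_{i,t}=\alpha_i\prod_{j=i+1}^t(1-\alpha_j),\qquad\beta_{i,t}=\prod_{j=i+1}^t\Big(1-\frac{\alpha_j}H\Big).
\]
By telescoping,
\begin{equation}
\label{eq:telescope}
\sum_{i=t_0+1}^tw_{i,t}=1-\prod_{i=t_0+1}^t(1-\alpha_i)\le1,\qquad\sum_{i=1}^t\alpha_i\beta_{i,t}\le H .
\end{equation}

\begin{lemma}
\label{lem:count}
For $1\le i\le t$ we have $n_i\ge i/(1+\rho)$, and
\[
n_i\ge\frac i{2t}n_t,\qquad b_i\ge\frac i{2t}b_t,\qquad N_i\ge\frac i{2t}N_t,\qquad\frac{\min(M,t)}K\le\frac{2t}{n_t}.
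\]
\end{lemma}
\begin{proof}
Each cycle starts with its online iterations, so $n_i\ge iK/(K+M)$. If $t\ge K+M$, then $n_t\le K\lceil t/(K+M)\rceil\le2tK/(K+M)$, which gives the first and last displayed inequalities. If $t<K+M$, then $n_i/i=\min(1,K/i)\ge n_t/t$ and $n_t\le K$, which gives them again. The other two follow from the first.
\end{proof}

For a random variable $X$ and $a>0$, write $X\preceq a$ if $\E e^{X/a}\le1$.

\begin{lemma}
\label{lem:calculus}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $X\preceq a$, then $\Pr(X>au)\le e^{-u}$ and $uX\preceq ua$ for all $u>0$.
\item If $X\preceq a$ and $X'\preceq a'$, then $X+X'\preceq a+a'$, with no assumption of independence.
\item If $X_1,\dots,X_d\preceq a$, then $\max_jX_j-a\log d\preceq a$.
\item Let $(X_i)$ be adapted to a filtration $(\mathcal F_i)$, with $\E[e^{\lambda X_i}\mid\mathcal F_{i-1}]\le1$. Let $a_i\in[0,a]$ be $\mathcal F_{i-1}$-measurable. Then every finite sum $\sum_ia_iX_i$ over a fixed range satisfies $\sum_ia_iX_i\preceq a/\lambda$.
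\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Markov's inequality and the definition. For (b), $\frac{X+X'}{a+a'}$ is a convex combination of $X/a$ and $X'/a'$, and the exponential is convex. For (c), bound the maximum of the exponentials by their sum. For (d), Jensen's inequality gives $\E[e^{\lambda a_iX_i/a}\mid\mathcal F_{i-1}]\le1$, and we condition successively.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:envelope}}
The map $v\mapsto v+\sigma\theta(H^2-v^2)$ is nondecreasing on $[-H,H]$, since $2\theta H\le1$. Writing $v=V^*(s')$, we therefore have $\max_{a'}U(s',a')=v+\sigma\theta(H^2-v^2)$. As $(1-\gamma)H^2=H$,
\[
\sigma\Big(r+\gamma\max_{a'}U(s',a')-U(x)\Big)=\sigma\eta+\theta\big(Q^*(x)^2-H-\gamma v^2\big).
\]
By convexity of the square,
\[
(Q^*(x)+\eta)^2=\big((1-\gamma)Hr+\gamma v\big)^2\le H+\gamma v^2 .
\]
So the previous expression is at most $\sigma\eta+\theta\big(Q^*(x)^2-(Q^*(x)+\eta)^2\big)=\xi$.

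Next, $|\eta|\le2H$ gives $|\xi|\le3|\eta|$ and $|\lambda\xi|\le\frac16$. Since $\E\eta=0$,
\[
\E\xi=-\theta\,\E\eta^2\le-\frac\theta9\E\xi^2=-2\lambda\,\E\xi^2 .
\]
For $|y|\le\frac16$ the second derivative of $\exp(e^y-1)$ is less than $4$, so $\exp(e^y-1)\le1+y+2y^2$. Hence $\E e^{\lambda\zeta}\le1+\lambda\E\xi+2\lambda^2\E\xi^2\le1$. \qed

\subsection{Decomposition of the error}
\label{app:decomp}
Fix $\theta$, $\sigma$ and a starting time $t_0\ge0$. If $x$ is updated at iteration $t$, define the following.
\begin{itemize}[leftmargin=*]
\item $\alpha_t(x)=\alpha_t$, and $\xi_t(x)$ is the value of $\xi$ for the sample used.
\item $z_t(x)=0$ at an online iteration. At a replay iteration, $z_t(x)$ is the average of $\zeta$ over the stored samples of $x$.
\end{itemize}
If $x$ is not updated, all three are $0$. Let $\mathcal F_{t-1}$ consist of the history before iteration $t$, together with the identity of the pairs updated at iteration $t$. Then
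\begin{equation}
\label{eq:mart}
\E\big[e^{\lambda(\xi_t(x)-z_t(x))}\mid\mathcal F_{t-1}\big]\le1 .
\end{equation}
For an online update this follows from Lemma~\ref{lem:envelope} and $\xi\le\zeta$. For a replay update, the sample is conditionally uniform among the stored samples of $x$, so $\E[e^{\lambda\xi_t(x)}\mid\mathcal F_{t-1}]=1+\lambda z_t(x)\le e^{\lambda z_t(x)}$.

Define the noise term $W_t$ and the remainder $Y_t$ by $W_{t_0}=0$ and
\[
W_t(x)=(1-\alpha_t(x))W_{t-1}(x)+\alpha_t(x)\xi_t(x),\qquad Y_t=\sigma(Q_t-U)-W_t .
\]
A bar denotes the maximum over pairs, without absolute values. Since $0\le\sigma(U-Q^*)\le\theta H^2$,
\begin{equation}
\label{eq:ends}
\bar Y_{t_0}\le D_0,\qquad\sigma(Q_t-Q^*)\le\theta H^2+\bar W_t+\bar Y_t .
\end{equation}
For either sign, $\sigma\big(\max_{a'}Q_{t-1}(s',a')-\max_{a'}U(s',a')\big)\le\bar Y_{t-1}+\bar W_{t-1}$. Combining this with the update rule and the first part of Lemma~\ref{lem:envelope}, and subtracting the recursion for $W_t$, we get on every sample path
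\begin{equation}
\label{eq:Y}
Y_t(x)\le(1-\alpha_t(x))Y_{t-1}(x)+\gamma\alpha_t(x)\big(\bar Y_{t-1}+\bar W_{t-1}\big).
\end{equation}

The rest of this subsection concerns the synchronous setting. There \eqref{eq:Y} gives $\bar Y_t\le(1-\alpha_t/H)\bar Y_{t-1}+\gamma\alpha_t\bar W_{t-1}$, and so for $T>t_0$,
\begin{equation}
\label{eq:unrolled}
\sigma(Q_T-Q^*)\le\theta H^2+\beta_{t_0,T}D_0+\bar W_T+\gamma\sum_{t=t_0+2}^T\alpha_t\beta_{t,T}\bar W_{t-1}.
\end{equation}
Let $\mathcal R_j$ be the set of replay iterations at which the $j$-th sample of each pair is in the buffer. This set is deterministic. For $t>t_0$ put
\[
c_{j,t}=\sum_{i\in\mathcal R_j\cap(t_0,t]}\frac{w_{i,t}}{b_i},\qquad\nu_t=\max_{t_0<i\le t}w_{i,t}+\max_jc_{j,t}\le2 .
\]

\begin{lemma}
\label{lem:noise}
In the synchronous setting with positive deterministic learning rates, $\bar W_t-\frac{\nu_t}\lambda\log d\preceq\frac{\nu_t}\lambda$ for all $t>t_0$.
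\end{lemma}
\begin{proof}
We have
\[
W_t(x)=\sum_{i=t_0+1}^tw_{i,t}\big(\xi_i(x)-z_i(x)\big)+\sum_jc_{j,t}\,\zeta^{(j)}(x).
\]
Apply Lemma~\ref{lem:calculus}(d) to the first sum, using \eqref{eq:mart}. Apply it also to the second sum, unless all its coefficients vanish, using Lemma~\ref{lem:envelope} and the independence of the $\zeta^{(j)}(x)$. Part (b) gives $W_t(x)\preceq\nu_t/\lambda$, and part (c) finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sync}}
\label{app:sync}
Take $t_0=0$ and write $h=2H>2$. Then $\alpha_t=h/(h+t-1)\le2H/t$.

\begin{lemma}
\label{lem:nu}
For all $t\ge1$, $\nu_t\le18/N_t$.
\end{lemma}
\begin{proof}
For $i<t$ we have $w_{i+1,t}/w_{i,t}=(h+i-1)/i\ge(i+1)/i$, so $w_{i,t}/i$ is nondecreasing in $i$. In particular
\[
\max_iw_{i,t}=\alpha_t\le\frac2{N_t},\qquad\frac{w_{i,t}}i\le\frac{\alpha_t}t .
\]
By Chebyshev's sum inequality, $1\ge\sum_ii\cdot\frac{w_{i,t}}i\ge\frac t2\sum_i\frac{w_{i,t}}i$. Lemma~\ref{lem:count} gives $\frac{w_{i,t}}{b_i}\le\frac{2t}{b_t}\cdot\frac{w_{i,t}}i$. Summing over all $i\le t$ shows that $c_{j,t}\le4/b_t$.

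For a second bound, note that each term of $c_{j,t}$ is at most $2\alpha_t/b_t$. We count the terms. If there are any, then $n_t\ge K$, and so $b_t\ge K$. For $i\in\mathcal R_j$ with $i\le t$, the number $n_i$ is a multiple of $K$ between $j$ and $\min(j+B-1,n_t)$. This interval contains at most $b_t$ integers, hence at most $\lceil b_t/K\rceil\le2b_t/K$ multiples of $K$. Each multiple accounts for at most $\min(M,t)$ replay iterations. By Lemma~\ref{lem:count},
\[
c_{j,t}\le4\alpha_t\frac{\min(M,t)}K\le\frac{16H}{n_t}.
\]
The two bounds give $c_{j,t}\le16/\max\{b_t,n_t/H\}\le16/N_t$.
\end{proof}

Let $\ell=\log(2d/\delta)$ and $\Gamma=\nu_T+\gamma\sum_{t=2}^T\alpha_t\beta_{t,T}\nu_{t-1}$. Let $\Xi$ be the sum of the last two terms of \eqref{eq:unrolled}. Lemmas~\ref{lem:noise} and~\ref{lem:calculus}(a,b) give $\Xi-\frac\Gamma\lambda\log d\preceq\frac\Gamma\lambda$. Hence $\Xi\le\Gamma\ell/\lambda$ with probability at least $1-\delta/2$.

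To bound $\Gamma$, note that $1-\alpha_t/H=\frac{h+t-3}{h+t-1}$, so
\[
\beta_{t,T}=\frac{(h+t-2)(h+t-1)}{(h+T-2)(h+T-1)},\qquad\alpha_t\beta_{t,T}\le\frac{h(h+t-1)}{T^2},\qquad\beta_{0,T}\le\frac{h^2}{T^2}\le\frac4{N_T^2}.
\]
For $1\le i\le T$, Lemmas~\ref{lem:nu} and~\ref{lem:count} and the bound $\nu_i\le2$ give
\[
(h+i)\nu_i\le4H+\frac{36T}{N_T}\le\frac{40T}{N_T}.
\]
Therefore $\Gamma\le18/N_T+80H/N_T\le100H/N_T$. We now apply \eqref{eq:unrolled} with both signs. With probability at least $1-\delta$,
\begin{equation}
\label{eq:final}
\norm{Q_T-Q^*}\le\theta H^2+\frac{8H}{N_T^2}+\frac{1800H\ell}{\theta N_T}.
\end{equation}
Let $\epsilon_T=\sqrt{H^3\ell/N_T}$. If $\epsilon_T>H/100$, the theorem follows from $\norm{Q_T-Q^*}\le2H$. Otherwise choose $\theta=50\epsilon_T/H^2\le\frac1{2H}$. In this case $N_T\ge10^4\log2$, so $8H/N_T^2\le\epsilon_T$, and the right side of \eqref{eq:final} is at most $(50+1+36)\epsilon_T$. \qed

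\subsection{Proof of Proposition~\ref{prop:linear}}
Let $\theta=\epsilon/(4H^2)$. Let $t_0\ge2$ be the least integer with $t_0\ge576(1+\rho)H^3\ell_0/\epsilon^2$, where $\ell_0=\log(2dt_0^2/\delta)\ge2$. Here $w_{i,t}=1/t$ and $b_i\ge i/(1+\rho)$. So for $t>t_0$ and $u=t/t_0$,
\[
\nu_t\le\frac{(1+\rho)(1+\log u)}t,\qquad\log\frac{2dt^2}\delta\le\ell_0(1+\log u).
\]
Also $(1+\log u)^2\le2u$ for $u\ge1$. By Lemma~\ref{lem:noise} and a union bound, with probability at least $1-\delta$, for both signs and all $t>t_0$,
\[
\bar W_t\le\frac{\nu_t}\lambda\log\frac{2dt^2}\delta\le\frac{36(1+\rho)\ell_0}{\theta t_0}\le\frac\epsilon{4H}.
\]
Insert this in \eqref{eq:unrolled}, and use \eqref{eq:telescope} and $1+\gamma H=H$. For all $t>t_0$ we get
\[
\norm{Q_t-Q^*}\le\frac\epsilon2+\beta_{t_0,t}D_0\le\frac\epsilon2+D_0\Big(\frac{t_0+1}{t+1}\Big)^{1/H}.
\]
This is at most $\epsilon$ once $t\ge2t_0(2D_0/\epsilon)^H$, which is of the stated order. \qed

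\subsection{Proof of Theorem~\ref{thm:async}}
\label{app:async}
Let $\psi=\frac{H\ell}\mu\big(\frac1{b_T}+\frac{H\ell}T\big)$, so that the claimed bound is $2000H\sqrt\psi$. The error is at most $2H$, so we may assume $\psi\le10^{-6}$. In particular $\mu T\ge10^6H^2\ell^2$. Set $\theta=500\sqrt\psi/H\le\frac1{2H}$ and $t_0=\lfloor T/4\rfloor$. Since $\log(i+1)/i$ is decreasing and $\log(T+1)\le\ell$, all $i\in(t_0,T]$ satisfy
\[
\frac{2400H\log(T+1)}{\mu T}\le\alpha_i\le\hat\alpha:=\frac{9600H\ell}{\mu T}<1 .
\]
The union bounds below use $dT^2e^{-\ell}=\delta/8$.

\paragraph{The buffer represents every pair}
Fix $x$ and a window of $m\ge16\tau\ell$ consecutive online iterations. It contains $p=\lfloor m/\tau\rfloor\ge m/(2\tau)$ disjoint runs of $\tau$ online iterations. By Assumption~\ref{ass:cover} and the Azuma--Hoeffding inequality, at least $p/4$ of them contain $\mu\tau$ or more visits to $x$, except with probability $e^{-p/8}\le e^{-\ell}$. So, except with probability $\delta/8$,
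\begin{equation}
\label{eq:cover}
\text{every such window up to time $T$ has at least $\mu m/8$ visits to every pair.}
\end{equation}
For $i\in(t_0,T]$, Lemma~\ref{lem:count} gives $b_i\ge b_T/8\ge16\tau\ell$. Under \eqref{eq:cover}, at each replay iteration in $(t_0,T]$, every pair thus occupies at least a $\mu/8$ fraction of the buffer and has at least $\mu b_T/64$ stored samples.

\paragraph{Every pair is updated often}
Call an iteration \emph{counted} if it is online and $M<K$, or if it is a replay iteration and $M\ge K$. At least $T/3$ of the first $T$ iterations are counted:
\begin{itemize}[leftmargin=*]
\item If $M<K$, then $n_T\ge T/2$.
\item If $M\ge K$ and $T<K+M$, then $n_T=K\le T/2$.
\item If $M\ge K$ and $p\ge1$ cycles are complete, then $n_T\le(p+1)K\le2pM\le2(T-n_T)$.
\end{itemize}
So $(t_0,T]$ contains at least $T/12$ counted iterations. Let $J=\lceil2H\log(T+1)\rceil\le3H\log(T+1)$. Split $(t_0,T]$ deterministically into $J$ intervals, called epochs, each with at least
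\[
\Lambda=\Big\lfloor\frac T{12J}\Big\rfloor\ge\frac T{72H\log(T+1)}
\]
counted iterations.

We claim that each pair is updated at least $\mu\Lambda/32$ times in each epoch. If $M<K$, then $\Lambda\ge16\tau\ell$ by hypothesis, and \eqref{eq:cover} applies. If $M\ge K$, let $p_i$ be the fraction of the buffer occupied by $x$ at replay iteration $i$, and let $I_i$ indicate that $x$ is drawn. Given the past, $e^{-I_i}$ has mean at most $1-p_i/2\le e^{-p_i/2}$. Summing over the replay iterations of an epoch, $\sum_i(p_i/2-I_i)\preceq1$. Except with a further probability $\delta/8$, all pairs and epochs therefore satisfy
\[
\sum_iI_i\ge\frac12\sum_ip_i-\ell\ge\frac{\mu\Lambda}{16}-\ell\ge\frac{\mu\Lambda}{32},
\]
where we used \eqref{eq:cover} and $\mu\Lambda\ge32\ell$. This proves the claim. Since $2400>72\cdot32$, we conclude that
\begin{equation}
\label{eq:mass}
\sum_{i\in\text{epoch}}\alpha_i(x)\ge1\qquad\text{for every pair and every epoch.}
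\end{equation}

\paragraph{The noise is small}
We use Lemma~\ref{lem:calculus}(d,a), together with Lemma~\ref{lem:envelope} and \eqref{eq:mart}. Except with probability $\delta/2$, for both signs, all $x$, and all integer intervals $I\subseteq[1,T]$ and $I'\subseteq(t_0,T]$,
\[
\sum_{j\in I}\zeta^{(j)}(x)\le\frac\ell\lambda,\qquad\sum_{i\in I'}\alpha_i(x)\big(\xi_i(x)-z_i(x)\big)\le\frac{\hat\alpha\ell}\lambda .
\]
From now on we work on the intersection of all the events above, which has probability at least $1-\delta$. The first inequality gives $z_i(x)\le64\ell/(\lambda\mu b_T)$ for $i\in(t_0,T]$.

Fix $x$ and $t\in(t_0,T]$. Let $\pi_i=\prod_{j=i+1}^t(1-\alpha_j(x))$ for $t_0<i\le t$, and let $\pi_{t_0}=0$. Summation by parts gives
\[
W_t(x)=\sum_{j=t_0+1}^t(\pi_j-\pi_{j-1})\sum_{i=j}^t\alpha_i(x)\big(\xi_i(x)-z_i(x)\big)+\sum_{i=t_0+1}^t\pi_i\alpha_i(x)z_i(x).
\]
The weights $\pi_j-\pi_{j-1}$ are nonnegative and sum to $1$. The weights $\pi_i\alpha_i(x)$ are nonnegative and sum to at most $1$. Hence, for all $t\in[t_0,T]$,
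\[
\bar W_t\le\omega:=\Big(\hat\alpha+\frac{64}{\mu b_T}\Big)\frac\ell\lambda\le\frac{18\cdot9600\,\psi}{\theta H}\le346\sqrt\psi .
\]

\paragraph{Contraction}
Let $Y'_t=Y_t-\gamma H\omega$. By \eqref{eq:Y} and $1+\gamma H=H$,
\[
Y'_t(x)\le(1-\alpha_t(x))Y'_{t-1}(x)+\gamma\alpha_t(x)\bar Y'_{t-1}.
\]
Suppose that $\bar Y'\le D$ at the start of an epoch, with $D\ge0$. This bound then persists, and $Y'_t(x)-\gamma D\le(1-\alpha_t(x))(Y'_{t-1}(x)-\gamma D)$. By \eqref{eq:mass}, at the end of the epoch
\[
\bar Y'\le\gamma D+e^{-1}(1-\gamma)D\le\Big(1-\frac1{2H}\Big)D .
\]
Starting from $D=2H$, we get $\bar Y'_T\le2He^{-J/(2H)}\le2H/T\le2H\sqrt\psi$. Finally, \eqref{eq:ends} with both signs gives
\[
\norm{Q_T-Q^*}\le\theta H^2+H\omega+2H\sqrt\psi\le848H\sqrt\psi ,
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Here $H\ge4$, $1/q=\gamma H$ and $1/H\le q\le\frac13$. Write $\beta_t=\beta_{t,T}$. For $a\ge1$, let $Z_t(a)$ indicate that the sample used for $(1,a)$ at iteration $t$ leads to state $0$. Define
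\[
G_t(a)=\sum_{i=1}^tw_{i,t}\Big(1-\frac{Z_i(a)}q\Big),\qquad G_t=\max\{0,G_t(1),\dots,G_t(k)\}.
\]
The first lemma bounds the error from below by these linear statistics. It involves no probability, so it holds however the samples are reused.

\begin{lemma}
\label{lem:pathwise}
On every sample path,
\[
\norm{Q_T-Q^*}\ge\max\Big\{\frac{H\beta_0}2,\ \frac1{38}\sum_{t=1}^T\alpha_t\beta_t^2G_{t-1}\Big\}.
\]
\end{lemma}
\begin{proof}
For all $a$ we have $Q_t(0,a)=0$ and $Q_t(2,a)=\frac H2(1-\beta_{0,t})$. The latter gives the first bound. Let
\[
V_t=\max_aQ_t(1,a),\qquad g_t=V_t-Q_t(1,0)\ge0,\qquad y_t=Q_t(1,0)-Q_t(2,0).
\]
Since $Q^*(1,0)=Q^*(2,0)$, we have $\norm{Q_T-Q^*}\ge y_T/2$. The update rule gives $y_0=0$ and
\begin{equation}
\label{eq:y}
y_t=\Big(1-\frac{\alpha_t}H\Big)y_{t-1}+\gamma\alpha_tg_{t-1}.
\end{equation}
So $y_t\ge0$, the sequence $\beta_ty_t$ is nondecreasing, and $y_T=\gamma\sum_t\alpha_t\beta_tg_{t-1}$. Also $\gamma\beta_t\le\beta_{t-1}$, so $\beta_ty_{t-1}\le y_T/\gamma$. Put $f_t=g_t+qy_t$. Using \eqref{eq:telescope} and $qH=1/\gamma$,
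\begin{equation}
\label{eq:f}
\sum_{t=1}^T\alpha_t\beta_t^2f_{t-1}\le\Big(\frac1\gamma+\frac1{\gamma^2}\Big)y_T\le\frac{28}9y_T .
\end{equation}

Let $F_t=\sum_{i\le t}w_{i,t}f_{i-1}\ge0$. We claim that
\begin{equation}
\label{eq:G}
G_t\le2(f_t+F_t).
\end{equation}
It suffices to consider an action $a\ge1$ with $G_t(a)>0$. By the update rule,
\[
g_t\ge Q_t(1,a)-Q_t(1,0)=\sum_{i\le t}w_{i,t}\Big(\frac12-\gamma Z_i(a)V_{i-1}\Big).
\]
Substituting $V_{i-1}\le\frac H2+y_{i-1}+g_{i-1}$ gives
\begin{equation}
\label{eq:G2}
\frac12G_t(a)\le g_t+\sum_{i\le t}w_{i,t}g_{i-1}+\sum_{i\le t}w_{i,t}Z_i(a)y_{i-1}.
\end{equation}
We bound the last sum. Since $G_t(a)>0$, we have $\sum_iw_{i,t}Z_i(a)\le q$. By \eqref{eq:y}, $y_{i-1}\le y_t+\frac1H\sum_{j=i}^t\alpha_jy_{j-1}$. By \eqref{eq:telescope}, $\alpha_j\sum_{i\le j}w_{i,t}=w_{j,t}\sum_{i\le j}w_{i,j}\le w_{j,t}$. Together,
\[
\sum_{i\le t}w_{i,t}Z_i(a)y_{i-1}\le qy_t+\frac1H\sum_{j\le t}w_{j,t}y_{j-1}.
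\]
Inserting this in \eqref{eq:G2} and using $1/H\le q$ proves \eqref{eq:G}.

Finally, $F_t=(1-\alpha_t)F_{t-1}+\alpha_tf_{t-1}$, and $\beta_{t-1}^2\ge(1-\alpha_t/2)\beta_t^2$ because $H\ge4$. Thus
\[
\beta_t^2F_t-\beta_{t-1}^2F_{t-1}\le\alpha_t\beta_t^2\Big(f_{t-1}-\frac12F_{t-1}\Big).
\]
Summing over $t$, with $F_0=0$ and $F_T\ge0$, yields $\sum_t\alpha_t\beta_t^2F_{t-1}\le2\sum_t\alpha_t\beta_t^2f_{t-1}$. With \eqref{eq:G} and \eqref{eq:f}, we get $\sum_t\alpha_t\beta_t^2G_{t-1}\le6\cdot\frac{28}9y_T\le19y_T$.
\end{proof}

The second lemma is a standard binomial estimate. Set
\[
u=2+\frac{\log k}8,\qquad N=\big\lceil\max\{32N_T,\,4u/q\}\big\rceil,\qquad\kappa=\sqrt{\frac u{qN}}\le\frac12 .
\]

\begin{lemma}
\label{lem:binomial}
Let $X(1),\dots,X(k)$ be independent, each distributed as $1-\mathrm{Bin}(N,q)/(qN)$. Then $\E\max\{0,X(1),\dots,X(k)\}\ge c_1\kappa$ for a universal constant $c_1>0$.
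\end{lemma}
\begin{proof}
Let $\Pr'$ be the law of $N$ independent trials with success probability $(1-2\kappa)q$ in place of $q$. Under $\Pr'$, $X(1)$ has mean $2\kappa$ and variance at most $1/(qN)\le\kappa^2/2$. By Chebyshev's inequality, $\Pr'(X(1)\ge\kappa)\ge\frac12$. The likelihood ratio of $\Pr'$ to $\Pr$ has second moment $\big(1+\frac{4\kappa^2q}{1-q}\big)^N\le e^{8u}$ under $\Pr$. By Cauchy--Schwarz,
\[
\Pr(X(1)\ge\kappa)\ge\frac14e^{-8u}=\frac{e^{-16}}{4k}.
\]
So some $X(a)$ is at least $\kappa$ with probability at least $c_1=1-\exp(-e^{-16}/4)$.
\end{proof}

We now prove the theorem. Note that $1-\alpha_t/H\ge e^{-2\alpha_t/H}$. If $\sum_{t\le T}\alpha_t\le H$, then $\beta_0\ge e^{-2}$, and the first bound of Lemma~\ref{lem:pathwise} suffices. Assume from now on that $\sum_{t\le T}\alpha_t>H$.

Let $m=\lfloor H/4\rfloor\ge H/8$. Going backward from $T$, cut off $m$ consecutive blocks of iterations, in each of which the learning rates sum to a number in $[3,4)$. Every $t$ in these blocks has $\beta_t\ge e^{-2}$.

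A block $I$ with $n(I)$ online iterations uses at most $\min\{|I|,b_T+n(I)\}$ distinct samples of each pair. Indeed, each sample it uses was either in the buffer when the block began, or drawn during the block. Moreover,
\[
\sum_I\min\{|I|,b_T+n(I)\}\le\min\{T,Hb_T+n_T\}\le2HN_T\le16mN_T .
\]
Hence at least $m/2$ blocks have $\min\{|I|,b_T+n(I)\}\le32N_T\le N$. Call these blocks \emph{good}. Call $t\in I$ \emph{late} if $\sum_{i\in I,\,i<t}\alpha_i\ge1$. The iterations of a block that are not late have learning rates summing to less than $2$, so the late ones have learning rates summing to at least $1$.

Fix a late $t$ in a good block $I$. By \eqref{eq:telescope},
\[
\sum_{i\in I,\,i<t}w_{i,t-1}\ge1-e^{-1}\ge\frac12 .
\]
Condition on the indices chosen at all replay iterations. In the synchronous setting they are independent of the samples. Then $G_{t-1}(a)=\sum_jv_j(a)X_j(a)$, with fixed coefficients $v_j(a)\ge0$. Here $X_j(a)=1-Z^{(j)}(a)/q$, and $Z^{(j)}(a)$ indicates that the $j$-th sample of $(1,a)$ leads to state $0$. The $X_j(a)$ are i.i.d.\ with mean zero.

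For each $a$, choose a set $J_a$ of exactly $N$ indices that contains all those used for $(1,a)$ in $I$. Then $\sum_{j\in J_a}v_j(a)\ge\frac12$. Let $X(a)=\frac1N\sum_{j\in J_a}X_j(a)$. By independence and exchangeability,
\[
\E\big[G_{t-1}(a)\mid X(1),\dots,X(k)\big]=X(a)\sum_{j\in J_a}v_j(a).
\]
Jensen's inequality and Lemma~\ref{lem:binomial} give $\E G_{t-1}\ge c_1\kappa/2$. This holds for every choice of the replay indices, and so also unconditionally.

We sum over the late iterations of the at least $H/16$ good blocks, and apply Lemma~\ref{lem:pathwise}:
\[
\E\norm{Q_T-Q^*}\ge\frac1{38}\cdot\frac H{16}\cdot e^{-4}\cdot\frac{c_1\kappa}2 .
\]
Since $N\le2\max\{32N_T,4u/q\}$, $u\ge\frac18\log|A|$ and $1/q\ge\frac34H$, we have
\[
\kappa\ge\frac1{27}\min\bigg\{1,\sqrt{\frac{H\log|A|}{N_T}}\bigg\},
\]
and the theorem follows. \qed

\end{document}
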